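# A Convex Relaxation for Agnostic Learning of Spectral Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral decoder maps a code $y\in\mathbb R^k$ to the top eigenvector of $y_1B_1+\dots+y_kB_k$. Hazan and Ma proposed these decoders as a model of algebraic manifolds in $\mathbb R^d$ and left open whether they can be learned from arbitrary data. We show that the answer is governed by the relative spectral gap $\gamma$. From unlabelled samples of any distribution, a semidefinite program learns codes of $\tilde O(k/(\gamma\delta)^2)$ bits with error at most $\mathrm{OPT}/\gamma+\delta$. Longer codes attain every approximation ratio $\alpha>1$. Under the noisy XOR hypothesis, our exponent of $k$ is optimal up to a factor of four for all $\alpha$ and $\gamma$. Without a gap, learning is cryptographically hard. The same relaxation removes Gaussian noise of norm $\sqrt d$ from signals of norm about $(kd)^{1/4}$, without seeing any clean example.

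## 1 Introduction

Unsupervised learning can be posed as a competition in compression. The learner sees samples from an arbitrary distribution and must find short codes that reconstruct new samples about as well as the best member of a hypothesis class. Hazan and Ma [HM16] developed this view and studied two classes, dictionaries and spectral autoencoders.

The second class is their candidate for learning nonlinear structure. Its decoder is a top eigenvector, so its range can be a curved manifold that is far from every low-dimensional subspace. Their stated goal was to learn this class for every distribution. Their theorem gives code length $O(\tau^4k^4/\delta^4)$ for *regular* distributions, in which every example is nearly reconstructed by an operator of norm at most $\tau$.

It turns out that regularity removes the nonlinearity: ordinary PCA compresses every regular distribution, with shorter codes (Proposition 3.1). It has therefore remained open whether spectral autoencoders can be learned in any regime where they are stronger than PCA.

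**Main results.** We replace regularity by a spectral gap $\gamma$. This is a condition on the competing hypothesis, like the margin of a halfspace, and the data remain arbitrary. Neither the matrices $B_a$ nor the codes of the examples are known to the learner.

1. We learn gapped spectral decoders in polynomial time with approximation ratio $1/\gamma$. The code length is linear in $k$ and polylogarithmic in $d$. More generally, for each integer $t\ge1$, code length about $k^t$ gives ratio $\coth^2(t\operatorname{artanh}\sqrt\gamma)$ (Theorem 4.1). The class contains rank-one tensors, Grassmannians and gapped ground states, all in an unknown basis, as well as solutions of parametric linear systems.

2. This tradeoff is necessary. Under the noisy XOR hypothesis, whenever our exponent is $t$, every efficient learner needs exponent at least $t/4$. When the matrices $B_a$ are known, we determine the optimal exponent asymptotically as $\gamma\to0$, including its leading constant (Theorem 4.2).

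3. The gap cannot be dropped. Under a standard cryptographic assumption, the unrestricted class of [HM16] cannot be learned even with codes of length $d^{1-c}$ (Theorem 4.3).

4. The relaxation denoises an unknown gapped manifold at signal strength about $(kd)^{1/4}$ (Theorem 4.4). The exponent of $d$ is the conjectured computational threshold of tensor PCA, where the manifold is known in advance.

**Structure of this paper.** Section 2 gives the definitions and Section 3 gives examples. Section 4 presents the algorithm and the theorems. Section 5 analyzes the algorithm and Section 6 proves the lower bounds on the exponent. Hardness without a gap, and two tools, appear in the appendix.

### 1.1 Previous work

The dictionary half of [HM16] has since been advanced by Bhaskara and Tai [BhT19], who gave bicriteria guarantees without distributional assumptions. For the spectral half we know of no improvement on [HM16]. Vanishing component analysis [LLS+13] and variety-based matrix completion [OWNB17] use linear relations among low-degree monomials of the data. Soh and Chandrasekaran [SC17] learn linear images of low-rank matrices, with a local convergence guarantee.

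Eigenvectors of parametrized matrices are also studied in scientific computing. Reduced basis methods approximate solution manifolds by linear subspaces [CD15]. Parametric matrix models [CJH+24] fit the matrices by local optimization. Qi and Ranard [QR19] recover the coefficients $y$ from an eigenvector when the $B_a$ are known.

Our closest technical predecessor is the algorithm of Lee and Shraibman [LS09] for approximate rank. It relaxes rank to the $\gamma_2$ norm (see also [SS05]) and then projects randomly. We need a version for matrix-valued data and operator-norm error. The constraint we use for this is familiar from optimization under orthogonality constraints [Nem07, NRV14]. Our lower bounds combine history states [KSV02], the extremal instances of conjugate gradients [Gre79], and hardness of random XOR, which was used for tensor completion in [BM16].

## 2 A formal framework for spectral decoding

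The instance domain is the unit sphere of $\mathbb R^d$, with $d\ge2$, and $\mathcal D$ is an arbitrary distribution on it. A *pencil* is a linear space of real symmetric $d\times d$ matrices.

**Definition 2.1.** Let $1\le r<d$ and $0<\gamma<1$. A symmetric matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ is *$(r,\gamma)$-gapped* if
$$\lambda_1-\lambda_{r+1}\ge\gamma(\lambda_1-\lambda_d)>0 .$$
For a pencil $\mathcal B$, let $\mathcal Z(\mathcal B)$ be the compact set of unit top eigenvectors of its $(r,\gamma)$-gapped members. When this set is nonempty, put
$$\ell_{\mathcal B}(x)=\min_{z\in\mathcal Z(\mathcal B)}\big(1-\langle x,z\rangle^2\big).$$
The class $\mathcal H_{k,r,\gamma}$ consists of these pencils with dimension at most $k$, and
$$\mathrm{OPT}=\inf_{\mathcal B\in\mathcal H_{k,r,\gamma}}\ \mathbb E_{x\sim\mathcal D}\,\ell_{\mathcal B}(x).$$

The quantity $1-\langle x,z\rangle^2$ is the squared distance from $x$ to the line through $z$. Thus the competitor may use any encoder, and it gets the sign and scale for free. The main case is $r=1$.

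**Definition 2.2.** An algorithm *learns* a class with ratio $\alpha$, bias $\delta$ and code length $b$ if the following holds for every $\mathcal D$. From independent samples it outputs an encoder $h$ into $\{0,1\}^b$ and a deterministic decoder $g$ such that, with probability at least $0.9$,
$$\mathbb E\,\|x-g(h(x))\|^2\le\alpha\cdot\mathrm{OPT}+\delta .$$
It is *efficient* if training, encoding and decoding take time $\mathrm{poly}(d,1/\delta)$.

The comparison used in [HM16] is the case $\alpha=1$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. For matrices $B_1,\dots,B_n$ we write $B(y)=\sum_a y_aB_a$. We work in real arithmetic and treat semidefinite programs and diagonalization as exact. Lemma 5.1(a) absorbs inverse-polynomial numerical errors. Throughout,
$$\beta=\operatorname{artanh}\sqrt\gamma,\qquad \alpha_t=\coth^2(t\beta),\qquad P_t(u)=T_t\Big(\frac{1+\gamma-2u}{1-\gamma}\Big),$$
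where $T_t$ is the Chebyshev polynomial. Note that $\alpha_1=1/\gamma$ and $P_t(0)=\cosh(2t\beta)$.

## 3 Gapped spectral decoders and algebraic manifolds

### 3.1 Examples

The class is invariant under orthogonal changes of basis, so each example may be presented in an unknown basis.

*Subspaces.* A pencil spanned by one projection of rank $r$ gives PCA.

*Rank-one tensors.* Let $d=q^n$ and $z=v_1\otimes\dots\otimes v_n$, with unit vectors $v_i\in\mathbb R^q$. The matrix $\sum_i I\otimes\dots\otimes v_iv_i^\top\otimes\dots\otimes I$ has eigenvalues $0,\dots,n$, and $z$ is its simple top eigenvector. So $k\le nq^2$ and $\gamma=1/n$. This manifold contains an orthonormal basis, whose tensor powers are again orthonormal. Hence PCA, and kernel PCA of any degree, need $\Omega(d)$ components. For $q=2$ and constant bias our codes have length $\mathrm{polylog}(d)$.

*Grassmannians.* For orthonormal $v_1,\dots,v_n$, use the same sum with each $v_iv_i^\top$ replaced by the projection onto their span. On $\bigwedge^n\mathbb R^q$ its top eigenvector is $v_1\wedge\dots\wedge v_n$. Here $k\le q^2$ and $\gamma=1/n$.

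*Ground states.* Real two-local Hamiltonians on $n=\log_2d$ qubits form a pencil with $k=O(n^2)$. Ground states with relative gap $1/\mathrm{poly}(n)$ therefore also have codes of length $\mathrm{polylog}(d)$.

*Parametric linear systems.* Suppose $Au=b$, where $(A,b)$ ranges over a linear space of dimension $k-1$, with $I\preceq A\preceq\kappa I$ and $\|u\|\le1$. Then $(1,u)$ spans the kernel of
$$\begin{pmatrix}u^\top Au&-b^\top\\-b&A\end{pmatrix},$$
whose other eigenvalues lie in $[1,2\kappa]$. Negating this matrix gives $\gamma=1/(2\kappa)$.

### 3.2 Warm up: regular distributions are nearly linear

In [HM16], $\mathcal D$ is called $(k,\varepsilon)$-regular if some linear map $R$ on $d\times d$ matrices satisfies $\|R(xx^\top)-xx^\top\|\le\varepsilon$ almost surely. The map must have rank at most $k$ and Frobenius-to-Frobenius norm at most $\tau$.

**Proposition 3.1.** *For such a distribution and any $\delta>0$, some subspace of dimension at most $k\tau^2/\delta^2$ is within distance $\varepsilon+\delta$ of almost every $x$.*

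*Proof.* Let $(B_a)$ be a Frobenius-orthonormal basis of the range of $R$, so that $R(xx^\top)=B(y)$ with $\|y\|\le\tau$. The matrix $S=\sum_aB_aB_a^\top$ has trace at most $k$. Let $V$ be the span of its eigenvectors with eigenvalue above $\delta^2/\tau^2$. Then $\dim V\le k\tau^2/\delta^2$. For a unit vector $u\perp V$,
$$|\langle u,x\rangle|\le|u^\top B(y)x|+\varepsilon\le\tau\sqrt{u^\top Su}+\varepsilon\le\delta+\varepsilon.\qquad\square$$

Our class covers these distributions with no bound on $\tau$. For $\varepsilon\le1/4$, the symmetric part of $R(xx^\top)$ is $(1,1/2)$-gapped, and its top eigenvector makes an angle $O(\varepsilon)$ with $x$. So $\mathrm{OPT}=O(\varepsilon^2)$.

## 4 A convex relaxation and efficient learning of spectral decoders

### 4.1 Improper learning of a pencil: overview

There are two sources of non-convexity. An eigenvector depends nonlinearly on its matrix, and the matrices of all the examples must lie in a common low-dimensional space.

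For the first, we attach to each example $x$ a *penalty matrix* $W$ from the convex set
$$\mathcal P_r=\{W\succeq0:\ W+\Pi\succeq I\text{ for some }\Pi\succeq0\text{ with }\operatorname{tr}\Pi\le r\}.$$
Such a matrix can be small in only a few directions. If $x^\top Wx$ is small, then a few eigenvectors of $W$ describe $x$.

For the second, we require the penalty matrices of $N$ examples to lie in
$$Q_K=\Big\{\big(B(y_1),\dots,B(y_N)\big):\ \|y_j\|\le1,\ \ B_a=B_a^\top,\ \ \sum_aB_a^2\preceq KI\Big\}.$$
The number of matrices $B_a$ is unrestricted, which makes $Q_K$ convex. Nevertheless, a random sketch reduces this number to about $K\log d$, with small error in operator norm.

> **Algorithm 1: improper learning of spectral decoders**
>
> **Given:** samples $x_1,\dots,x_N$ and parameters $K,r,m,\delta$.
>
> 1. **Relaxation.** Solve
> $$\min\ \frac1N\sum_jx_j^\top W_jx_j\quad\text{s.t.}\quad(W_1,\dots,W_N)\in Q_K,\quad W_j\in\mathcal P_r,\tag{4.1}$$
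> obtaining a factorization $W_j=B(y_j)$.
> 2. **Sketching.** Draw standard Gaussian vectors $\xi_1,\dots,\xi_m$. Let $C_i=\sqrt{\pi/2}\,B(\xi_i)$, with entries rounded to multiples of $\delta/(10d)$. Write $\bar C(c)=\frac1m\sum_ic_iC_i$.
> 3. **Encoding.** For a new example $x$, solve
> $$F_C(x)=\min\big\{x^\top Wx:\ W=\bar C(c)+sI\in\mathcal P_r,\ c\in[-1,1]^m,\ s\in\mathbb R\big\}.$$
> Round $c$ to multiples of $\delta/(20m)$, giving $\tilde c$. Compute an orthonormal eigenbasis of $\bar C(\tilde c)$ by a fixed deterministic routine. The code consists of $\tilde c$ and the positions and values of the $r$ coordinates of $x$ of largest magnitude in this basis. The values are rounded to multiples of $\sqrt{\delta/r}$.
> 4. **Decoding.** Recompute the eigenbasis and return the indicated combination of $r$ eigenvectors.

**Theorem 4.1.** *For every integer $t\ge1$ and every $\delta\in(0,1)$, the class $\mathcal H_{k,r,\gamma}$ is efficiently learnable with ratio $\alpha_t$, bias $\delta$ and code length*
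$$O\left(\Big(\frac{\alpha_t^2}{\delta^2}\binom{k+t}{t}\log d+r\Big)\log\frac d\delta\right).$$
*The polynomial bounding the time and the sample size does not depend on $k,r,\gamma$ or $t$.*

Taking $t=1$ gives error $\mathrm{OPT}/\gamma+\delta$ with $\tilde O(k/(\gamma\delta)^2+r)$ bits. Taking $t=O(\log(2/\delta)/\sqrt\gamma)$ gives $\alpha_t\le1+\delta$, and hence the additive guarantee $\mathrm{OPT}+2\delta$.

### 4.2 The price of a small gap

We use the standard hypothesis on noisy sparse parities [Fei02, Ale03]. Sum-of-squares lower bounds supporting it appear in [KMOW17].

**Hypothesis (noisy XOR).** Fix $\ell\ge3$, $\eta\in(0,1/2)$ and $c>0$. Draw $\lfloor n^{\ell/2-c}\rfloor$ uniform tuples $S_i\in[n]^\ell$ and a uniform $y\in\{\pm1\}^n$. Let $b_i=\nu_i\prod_{s\le\ell}y_{S_i(s)}$, where the independent signs $\nu_i$ equal $-1$ with probability $\eta$. Given the tuples, every polynomial-time algorithm has advantage $o(1)$ in distinguishing $b$ from a uniform sign vector.

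Fix $r=1$, a gap $\gamma$ and a ratio $\alpha>1$. Let $e_{\rm learn}$ be the infimum of the numbers $e$ such that, for every constant bias, some efficient learner has ratio $\alpha$ and code length $k^e\,\mathrm{polylog}(d)$. Define $e_{\rm known}$ in the same way for learners that are given the pencil with which they must compete. Let
$$t^*=\left\lceil\frac{\operatorname{artanh}(\alpha^{-1/2})}{\operatorname{artanh}\sqrt\gamma}\right\rceil,$$
which is the least $t$ with $\alpha_t\le\alpha$.

**Theorem 4.2.** *Unconditionally, $e_{\rm known}\le\lceil t^*/2\rceil$ and $e_{\rm known}\le e_{\rm learn}\le t^*$. Under the noisy XOR hypothesis:*

*(a) For all $\alpha$ and $\gamma$, we have $e_{\rm known}\ge t^*/4$.*

*(b) For fixed $\alpha$ and $\gamma\to0$,*
$$e_{\rm known}=(1+o(1))\,\frac{\operatorname{artanh}(\alpha^{-1/2})}{2\sqrt\gamma}.$$

In particular, ratio $\Theta(1/\gamma)$ is optimal for code length $k^e\,\mathrm{polylog}(d)$ with any fixed $e\ge1$. In the regime of (b), the exponent of Algorithm 1 is optimal up to a factor $2+o(1)$.

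The class $\mathcal H^{\rm sa}_{k,2}$ of [HM16] has no gap condition. Its decoder returns the top singular vector of $B(y)$, and its encoder must be linear in $x^{\otimes2}$. This restriction on the encoder does not make learning feasible.

**Theorem 4.3.** *Assume that pseudorandom functions exist in $\mathrm{NC}^1$, and fix $c\in(0,1)$. No efficient algorithm learns $\mathcal H^{\rm sa}_{k,2}$, for $k\le d^c$, with bias $1/4$ and code length $d^{1-c}$. This holds even on distributions for which the infimum of the loss over the class is zero.*

The assumption follows from hardness of factoring or from decisional Diffie–Hellman [NR04].

### 4.3 Learning from noisy examples

The objective of (4.1) is linear in $x_jx_j^\top$, so it can be run on unbiased estimates of these matrices.

**Theorem 4.4.** *Let $r=1$, $1\le\lambda\le\sqrt d$ and $N\ge d^4$. Suppose we observe only $u_j=\lambda x_j+\xi_j$ for $j\le N$, where $x_j\sim\mathcal D$ and $\xi_j\sim N(0,I_d)$ are all independent. In time $\mathrm{poly}(N)$ one can compute unit vectors $\hat x_j$ with*
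$$\mathbb E\,\frac1N\sum_j\big(1-\langle x_j,\hat x_j\rangle^2\big)\le\frac2\gamma\,\mathrm{OPT}+O\Big(\frac{\sqrt{kd}}{\gamma\lambda^2}\Big).$$

For rank-one tensors of fixed order $n$, it suffices that $\lambda\gg d^{1/4+1/(2n)}$. In a known basis, $d^{1/4}$ is the conjectured polynomial-time threshold [RM14, HSS15]. A guarantee at $\lambda=d^{1/4-c}\,\mathrm{poly}(k/\gamma)$ would break that threshold for large $n$, because an algorithm for tensor PCA can generate the other $N-1$ samples itself.

## 5 Analysis of the relaxation

### 5.1 Guarantees of decoding

**Lemma 5.1.** *Let $W\in\mathcal P_r$ and let $x$ be a unit vector.*

*(a) If $W'$ is symmetric and $\|W'-W\|\le e$, then $W'+eI\in\mathcal P_r$ and $x^\top(W'+eI)x\le x^\top Wx+2e$.*

*(b) In any orthonormal eigenbasis of $W$, keeping the $r$ largest coordinates of $x$ leaves squared error at most $x^\top Wx$.*

*(c) If $r=1$ and $v$ is a bottom eigenvector of $W$, then $1-\langle x,v\rangle^2\le2x^\top Wx$.*

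*Proof.* Part (a) follows from $W\preceq W'+eI\preceq W+2eI$.

Let $w_1\le\dots\le w_d$ be the eigenvalues of $W$, with eigenvectors $v_i$. Put $a_i=\max(1-w_i,0)\in[0,1]$. Since $a_i\le v_i^\top\Pi v_i$, we have $\sum_ia_i\le r$. The sum of the $r$ largest numbers $\langle x,v_i\rangle^2$ is therefore at least
$$\sum_ia_i\langle x,v_i\rangle^2\ge1-x^\top Wx.$$
This proves (b). If $r=1$ then $a_2\le1/2$, so $w_i\ge1/2$ for all $i\ge2$. This proves (c). $\square$

### 5.2 Penalty matrices from a gap

For a pencil $\mathcal B$ of dimension at most $k$, let $E_t$ be the span of $\{M^j:M\in\mathcal B,\ 0\le j\le t\}$. Expanding $B(y)^j$ into monomials in $y$ shows that $\dim E_t\le\binom{k+t}t$.

**Lemma 5.2.** *For every unit vector $x$ there is $W\in E_t\cap\mathcal P_r$ with $\|W\|\le\alpha_t$ and $x^\top Wx\le\alpha_t\ell_{\mathcal B}(x)$. If $t$ is even, then $W=\alpha_tI-Z^2$ for some $Z\in E_{t/2}$.*

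*Proof.* Let $z$ attain $\ell_{\mathcal B}(x)$, and let $M\in\mathcal B$ be a gapped matrix with top eigenvector $z$. Put $H=(\lambda_1I-M)/(\lambda_1-\lambda_d)$. Then $Hz=0$, the spectrum of $H$ lies in $[0,1]$, and at most $r$ eigenvalues are below $\gamma$. Define
$$p(u)=\frac{P_t(0)-P_t(u)}{P_t(0)-1},\qquad W=p(H)\in E_t.$$
On $[0,\gamma]$ we have $1\le P_t\le P_t(0)$, so $0\le p\le1$. On $[\gamma,1]$ we have $|P_t|\le1$, so
$$1\le p\le\frac{\cosh(2t\beta)+1}{\cosh(2t\beta)-1}=\alpha_t.$$
Taking $\Pi$ to be the projection onto the bottom $r$ eigenvectors of $H$ shows that $W\in\mathcal P_r$. Since $Wz=0$, we have $W\preceq\alpha_t(I-zz^\top)$, which gives both bounds.

For $t=2s$, the identity $T_{2s}=2T_s^2-1$ gives $p=\alpha_t-P_s^2/(P_s(0)^2-1)$. $\square$

### 5.3 A factorization for pencils

The next lemma shows that $Q_K$ relaxes the dimension constraint with no loss depending on $d$. Its proof is the determinant maximization of Kiefer and Wolfowitz [KW60], carried out over density matrices.

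**Lemma 5.3.** *Every $n$-dimensional pencil has a basis such that $\sum_aB_a^2\preceq nI$ and $\|y\|\le\|B(y)\|$ for all $y$.*

*Proof.* Start with any basis. For $\rho\succeq0$ of trace one, let $G(\rho)_{ab}=\operatorname{tr}(\rho B_aB_b)$. This matrix is symmetric and positive semidefinite, and $G(I/d)\succ0$. Choose $\rho^*$ maximizing $\det G(\rho)$, and change the basis so that $G(\rho^*)=I$. The change multiplies all determinants by the same constant, so $\rho^*$ is still a maximizer.

For a unit vector $u$, the derivative of $\log\det G$ at $\rho^*$ in the direction $uu^\top-\rho^*$ is $\sum_au^\top B_a^2u-n$. It is nonpositive, which proves the first claim. For the second,
$$\|y\|^2=\operatorname{tr}\big(\rho^*B(y)^2\big)\le\|B(y)\|^2.\qquad\square$$

**Lemma 5.4.** *Program (4.1) is a semidefinite program of size $\mathrm{poly}(N,d)$. If $K=\alpha_t^2\binom{k+t}t$, then for every $\mathcal B\in\mathcal H_{k,r,\gamma}$ it has a feasible point with $x_j^\top W_jx_j\le\alpha_t\ell_{\mathcal B}(x_j)$ for all $j$.*

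*Proof.* Collect the $(p,q)$ entries of all the $B_a$ into a vector $b_{pq}=b_{qp}$. Then
$$B(y_j)_{pq}=\langle y_j,b_{pq}\rangle,\qquad\Big(\sum_aB_a^2\Big)_{pq}=\sum_{i}\langle b_{pi},b_{iq}\rangle.$$
So all the constraints are linear matrix inequalities in the matrices $\Pi_j$ and the Gram matrix of the vectors $y_j,b_{pq}$. Factoring this Gram matrix recovers the $y_j$ and the $B_a$.

For feasibility, take the $W_j$ from Lemma 5.2 and expand them in the basis of $E_t$ given by Lemma 5.3. Their coefficient vectors have norm at most $\alpha_t$. Divide the coefficients by $\alpha_t$ and multiply the basis by $\alpha_t$. $\square$

### 5.4 Sketching in operator norm

**Lemma 5.5.** *Suppose $\sum_aB_a^2\preceq KI$ and $\|y\|\le1$. Let $C_i=\sqrt{\pi/2}\,B(\xi_i)$ for independent standard Gaussian vectors $\xi_1,\dots,\xi_m$, and let $c_i=\|y\|\operatorname{sign}\langle\xi_i,y\rangle$. Then*
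$$\mathbb E\,\|\bar C(c)-B(y)\|\le3\sqrt{K\ln(2d)/m}.$$

*Proof.* By scaling, assume $\|y\|=1$. Split each $\xi_i$ into its component $a_iy$ along $y$ and an independent orthogonal component. In distribution,
$$\bar C(c)-B(y)=\Big(\frac{\sqrt{\pi/2}}m\sum_i|a_i|-1\Big)B(y)+\sqrt{\frac\pi{2m}}\,B(\xi^\perp),$$
where $\xi^\perp$ is a standard Gaussian vector in $y^\perp$.

The scalar in the first term has mean zero and variance $(\pi/2-1)/m\le1/m$. Also $\|B(y)\|\le\sqrt K$ by Cauchy–Schwarz. For the second term, Jensen's inequality and Lemma B.1 give
$$\mathbb E\|B(\xi^\perp)\|\le\mathbb E\|B(\xi_1)\|\le\sqrt{2K\ln(2d)}.$$
Adding the two bounds proves the lemma. $\square$

### 5.5 Proof of Theorem 4.1

Set $K=\alpha_t^2\binom{k+t}t$ and $m=\lceil c_0K\ln(2d)/\delta^2\rceil$, where $c_0$ is a large absolute constant. If $m\ge d$, rounding the coordinates of $x$ already meets the claimed code length. So assume $m<d$, and run Algorithm 1 with $N=\lceil c_1md^2\ln(d/\delta)/\delta^2\rceil$ for a large constant $c_1$.

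*Value of the relaxation.* Fix a pencil whose expected loss is at most $\mathrm{OPT}+\delta/(20\alpha_t)$. By Hoeffding's inequality, with probability $0.99$ its empirical loss is at most $\mathrm{OPT}+\delta/(10\alpha_t)$. By Lemma 5.4, the value of (4.1) is then at most $\alpha_t\mathrm{OPT}+\delta/10$.

*Sketching.* Let $c^{(j)}\in[-1,1]^m$ be the vector that Lemma 5.5 associates with $y_j$, and let $e_j=\|\bar C(c^{(j)})-W_j\|$. By Lemmas 5.5 and B.1 and Markov's inequality, with probability $0.98$ the unrounded matrices satisfy
$$\frac1N\sum_je_j\le\frac\delta{10},\qquad\sum_i\|C_i\|\le m^2.$$
Rounding moves each $C_i$ by at most $\delta/20$ in operator norm. After rounding, the two bounds hold with $3\delta/20$ and $2m^2$. Lemma 5.1(a) gives $F_C(x_j)\le x_j^\top W_jx_j+2e_j$. Therefore
$$\frac1N\sum_jF_C(x_j)\le\alpha_t\mathrm{OPT}+\frac{2\delta}5.$$

*Generalization.* Every $F_C$ takes values in $[0,1]$, since $W=I$ is feasible. There are $\exp(O(md^2\log(d/\delta)))$ rounded tuples $C$ with $\sum_i\|C_i\|\le2m^2$. By Hoeffding's inequality and a union bound, with probability $0.99$ all of them have empirical mean within $\delta/10$ of their expectation. Hence
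$$\mathbb E\,F_C(x)\le\alpha_t\mathrm{OPT}+\delta/2.$$

*Encoding.* Rounding $c$ moves $\bar C(c)$ by at most $\delta/20$. Adding a multiple of $I$ does not change an eigenbasis. So by Lemma 5.1(a) and (b), the $r$ selected coordinates leave squared error at most $F_C(x)+\delta/10$. Rounding their values adds at most $\delta/4$, by orthogonality.

With probability at least $0.96$, the expected error is thus below $\alpha_t\mathrm{OPT}+\delta$. The code has $O((m+r)\log(d/\delta))$ bits. $\square$

### 5.6 Proof of the upper bounds in Theorem 4.2

The bound $e_{\rm learn}\le t^*$ is Theorem 4.1, and $e_{\rm known}\le e_{\rm learn}$ is immediate. Now suppose that $\mathcal B$ is known, and put $s=\lceil t^*/2\rceil$, so that $\alpha_{2s}\le\alpha$. Compute a Frobenius-orthonormal basis $(A_a)$ of $E_s$. Given $x$, the encoder minimizes $x^\top Wx$ over
$$W=\alpha_{2s}I-\sum_{a,b}Y_{ab}A_aA_b\in\mathcal P_1,\qquad Y\succeq0.$$
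By the last part of Lemma 5.2, the minimum is at most $\alpha\,\ell_{\mathcal B}(x)$.

The encoder draws $\xi_1,\dots,\xi_m\sim N(0,Y)$ and sets $Z_i=A(\xi_i)$. Then $\mathbb EZ_i^2=\alpha_{2s}I-W\preceq\alpha I$. The tail bound of Lemma B.1 gives $\mathbb E\|Z_i\|^4=O(\alpha^2\log^2d)$. By symmetrization and Lemma B.1 for random signs,
$$\mathbb E\Big\|\frac1m\sum_iZ_i^2-\mathbb EZ_1^2\Big\|\le\frac2m\sqrt{2\ln(2d)\,m\,\mathbb E\|Z_1\|^4}=O\Big(\frac{\alpha\log^{3/2}d}{\sqrt m}\Big).$$
So $m=O(\alpha^2\delta^{-2}\log^3d)$ samples give error at most $\delta/10$ with probability $0.9$. The norms $\|\xi_i\|=\|Z_i\|_F$ are polynomially bounded with probability $0.9$. The encoder checks both conditions and redraws if either fails.

It then sends the $\xi_i$ to logarithmic precision, together with the largest coordinate of $x$ in an eigenbasis of the resulting matrix $\sum_iZ_i^2$. By Lemma 5.1 the error is at most $\alpha\,\ell_{\mathcal B}(x)+\delta$. For constant $\alpha,\gamma,\delta$, the code length is $k^s\,\mathrm{polylog}(d)$. $\square$

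### 5.7 Proof of Theorem 4.4

Solve (4.1) with $K=(k+1)/\gamma^2$ and with objective $\frac1N\sum_j\langle u_ju_j^\top-I,W_j\rangle$. Let $\hat x_j$ be a bottom eigenvector of the solution $\hat W_j$.

Put $\Xi_j=u_ju_j^\top-I-\lambda^2x_jx_j^\top$. Regarding matrices as vectors, let $\hat S=\frac1N\sum_j\Xi_j\otimes\Xi_j$ and $S=\mathbb E\hat S$. For symmetric $B$ we have $\langle\Xi,B\rangle=2\lambda x^\top B\xi+\xi^\top B\xi-\operatorname{tr}B$, and so
$$\langle B,SB\rangle=4\lambda^2\,\mathbb E\|Bx\|^2+2\operatorname{tr}B^2.$$
Also $\mathbb E\|\Xi\|_F^4=O(d^4)$, which gives $\mathbb E\|\hat S-S\|_F=O(d^2/\sqrt N)=O(1)$.

Every point of $Q_K$ has $\sum_a\|B_a\|_F^2\le Kd$. By Cauchy–Schwarz and $\lambda^2\le d$,
$$\Big(\frac1N\sum_j\langle\Xi_j,W_j\rangle\Big)^2\le\sum_a\langle B_a,\hat SB_a\rangle\le6Kd+Kd\,\|\hat S-S\|_F.$$
Thus the expected supremum over $Q_K$ of $|\frac1N\sum_j\langle\Xi_j,W_j\rangle|$ is $O(\sqrt{Kd})$. Comparing $\hat W$ with the feasible point of Lemma 5.4 for $t=1$ gives
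$$\lambda^2\,\mathbb E\,\frac1N\sum_jx_j^\top\hat W_jx_j\le\frac{\lambda^2}\gamma\,\mathrm{OPT}+O(\sqrt{Kd}).$$
Lemma 5.1(c) completes the proof. $\square$

## 6 Lower bounds on the code length

We build a pencil whose eigenvector computes many parities, one variable at a time. The data keep the results and omit the intermediate steps, so they look random. The work lies in making the omitted part as light as the gap permits.

### 6.1 Compression as a distinguisher

**Lemma 6.1.** *Fix $\sigma\in(0,1]$ and a decoder with code length $o(D)$. Suppose that $D$ fixed coordinates of $x$ equal $\sqrt{\sigma/D}\,b$, where $b\in\{\pm1\}^D$ is uniform. For every $c>0$, with probability $1-o(1)$ every output of the decoder has squared distance more than $\sigma-c$ from $x$.*

*Proof.* Suppose an output, restricted to these coordinates, is a multiple of the unit vector $w$. Its squared distance from $x$ is at least $\sigma(1-\langle b,w\rangle^2/D)$. By Hoeffding's inequality, $\Pr[\langle b,w\rangle^2\ge cD]\le2e^{-cD/2}$. Take a union bound over the $2^{o(D)}$ outputs. $\square$

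We apply the lemma as follows. Let $x(b)$ be an explicit vector of this form, where $b$ consists of $D$ right-hand sides of a noisy XOR instance. For fixed tuples, let $\mathcal D$ be the law of $x(b)$ over $y$ and the noise. Suppose that an explicit pencil of dimension at most $n+1$, with $d=\mathrm{poly}(n)$, satisfies
$$\alpha\,\mathbb E\,\ell_{\mathcal B}(x)\le\sigma-3c\quad\text{for a constant }c>0.\tag{6.1}$$

Then no efficient learner has ratio $\alpha$, bias $c$ and code length $o(D)$, even if it is given $\mathcal B$. Indeed, from the tuples we can sample $\mathcal D$ ourselves and train the learner. We accept the challenge $b$ if $x(b)$ is reconstructed with error at most $\sigma-c$. A planted challenge is a fresh sample from $\mathcal D$, so by Markov's inequality we accept it with probability at least $0.9c$. By Lemma 6.1 we accept a uniform challenge with probability $o(1)$. This contradicts the hypothesis.

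### 6.2 A gapped pencil that computes parities

Fix integers $q\ge0$ and $L\ge1$, and reals $\varepsilon>0$ and $\zeta\ge0$. The arity is $\ell=q+L$, and the noise rate is a small constant $\eta$. Put $\gamma'=(1+2\eta)\gamma<1$ and $\beta'=\operatorname{artanh}\sqrt{\gamma'}$. Lemma B.2 gives a symmetric tridiagonal $L\times L$ matrix $J$ and a unit vector $\phi$ with
$$\gamma'I\preceq J\preceq I,\qquad J\phi\in\operatorname{span}(e_1),\qquad\phi_L=\operatorname{sech}\big(2(L-1)\beta'\big),\qquad\phi^\top J\phi\le2L\gamma'.\tag{6.2}$$

Let $a_i\in[n]^q$ be the first $q$ entries of $S_i$. Assume that each possible prefix occurs in exactly $R$ tuples, so that there are $D=Rn^q$ tuples. A vector $v$ will consist of a *core* $v_0\in(\mathbb R^{\{0,\dots,n\}})^{\otimes2q}$ and one *leg* $v_i\in\mathbb R^L$ for each tuple.

*The core.* Let $f=n^{-1/2}\sum_{a=1}^ne_a$. The matrix $I-e_0f^\top-fe_0^\top$ has eigenvalues in $\{0,1,2\}$, and its kernel is spanned by $u=(e_0+f)/\sqrt2$. Let $G$ be the sum of its copies on the $2q$ tensor factors. The kernel of $G$ is spanned by $u^{\otimes2q}$, and its other eigenvalues lie in $[1,4q]$.

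Core coordinates are indexed by words of length $2q$ over $\{0,\dots,n\}$. For $a\in[n]^q$, let $(Vv_0)_a$ be $\binom{2q}q^{-1/2}$ times the sum of $v_0$ over the words that become $a$ when their zeros are deleted. Then $\|V\|=1$ and
$$(Vu^{\otimes2q})_a=\sqrt{\omega/n^q},\qquad\text{where }\omega=\binom{2q}q4^{-q}.$$
For $q=0$ the core is a scalar, $G=0$ and $V=\omega=1$.

*The legs.* Define a symmetric matrix $H$ by
$$v^\top Hv=\zeta\,v_0^\top Gv_0+\sum_{i=1}^D\Delta_i^\top J\Delta_i,\qquad\Delta_i=v_i-\frac\varepsilon{\sqrt R}(Vv_0)_{a_i}\phi.$$
It is positive semidefinite, and it annihilates the vector $z$ with core $u^{\otimes2q}$ and all legs equal to $\varepsilon\sqrt{\omega/D}\,\phi$. Since $\frac1R\sum_i(Vv_0)_{a_i}^2\le\|v_0\|^2$, Cauchy–Schwarz gives
$$\|H\|\le1+\varepsilon^2\phi^\top J\phi+4q\zeta.\tag{6.3}$$

*Inserting $y$.* For $y\in\{\pm1\}^n$, define a diagonal sign matrix $U_y$. A core word receives the product of $y$ over its nonzero letters. Position $s$ of leg $i$ receives the product of $y$ over the first $q+s$ entries of $S_i$.

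Because $J$ is tridiagonal and $J\phi\in\operatorname{span}(e_1)$, every nonzero entry of $H$ joins two coordinates whose signs are equal or differ by a single factor $y_a$. Hence $U_yHU_y$ is an affine function of $y$ on the cube. The matrices $-U_yHU_y$ therefore lie in a pencil $\mathcal B$ of dimension at most $n+1$. Each has top eigenvector $U_yz$. Its relative gap is the second smallest eigenvalue of $H$ divided by $\|H\|$.

The coordinate of $U_yz$ at the end $e_{i,L}$ of leg $i$ is $\varepsilon\sqrt{\omega/D}\,\phi_L\prod_sy_{S_i(s)}$. Below, $\bar\nu$ denotes the average of the noise signs, so $\mathbb E\bar\nu=1-2\eta$.

### 6.3 Proof of Theorem 4.2(a)

Take $q=\zeta=0$, $\theta=\sqrt{2\eta}$ and $\varepsilon=\theta\phi_L$. On the hyperplane $v_0=0$ we have $v^\top Hv\ge\gamma'\|v\|^2$. By (6.3), $\|H\|\le1+2\eta$. The relative gap is therefore at least $\gamma$.

Let $e_{\rm core}$ be the single core coordinate, and define
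$$x(b)=\frac1{\sqrt{1+\theta^2}}\Big(e_{\rm core}+\frac\theta{\sqrt D}\sum_ib_ie_{i,L}\Big),\qquad\sigma=\frac{\theta^2}{1+\theta^2}.$$
Bounding the loss by the squared distance to $U_yz/\sqrt{1+\theta^2}$ gives
$$\mathbb E\,\ell_{\mathcal B}(x)\le\frac{\theta^2-2\theta\varepsilon\phi_L\,\mathbb E\bar\nu+\varepsilon^2}{1+\theta^2}\le\sigma\Big(\tanh^2\big(2(L-1)\beta'\big)+4\eta\Big).$$

Suppose $t^*\ge5$, and take $L=\lceil t^*/2\rceil\ge3$. Then $2(L-1)\le t^*-1$, so $\alpha\tanh^2(2(L-1)\beta)<1$ by minimality of $t^*$. Hence (6.1) holds for small $\eta$. We may take $D=\lfloor n^{L/2-c'}\rfloor$ for any $c'>0$. It follows that $e_{\rm known}\ge L/2\ge t^*/4$.

If $t^*\le4$, take $L=1$, $D=n$ and $S_i=(i)$. Again (6.1) holds for small $\eta$. Now $b$ is exactly uniform, so Lemma 6.1 gives $e_{\rm known}\ge1$ with no hypothesis. $\square$

### 6.4 Proof of Theorem 4.2(b)

The upper bound follows from Section 5.6. For the lower bound, the core computes almost half of each parity. The core then reveals $y$, so it must be light and must be omitted from the data.

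Write $a=\operatorname{artanh}(\alpha^{-1/2})$ and fix $c'\in(0,1)$. Choose $\eta<1/4$ so small that
$$\tanh^2\big((1-c')\sqrt{1+2\eta}\,a\big)+5\eta<1/\alpha.\tag{6.4}$$
Set
$$q=\Big\lceil\frac{(1-c')a}{2\sqrt\gamma}\Big\rceil,\qquad L=q+1,\qquad\varepsilon^2=\frac1{\eta\omega},\qquad\zeta=\gamma'\Big(1+\frac{\varepsilon^2}\eta\Big).$$
The arity is $2q+1$, so the hypothesis allows $\lfloor n^{q+1/4}\rfloor$ tuples. By a Chernoff bound, with probability $1-o(1)$ every prefix occurs at least $R=\lfloor n^{1/4}/2\rfloor$ times. Keep exactly $R$ tuples for each prefix.

*The gap.* Consider the hyperplane $v_0\perp u^{\otimes2q}$. Using $\|w-w'\|^2\ge(1-\eta)\|w\|^2-\|w'\|^2/\eta$, on this hyperplane we get
$$v^\top Hv\ge\zeta\|v_0\|^2+\gamma'\Big((1-\eta)\sum_{i\ge1}\|v_i\|^2-\frac{\varepsilon^2}\eta\|v_0\|^2\Big)\ge(1-\eta)\gamma'\|v\|^2.$$
Since $\omega\ge1/(2\sqrt q)$, equations (6.2) and (6.3) give
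$$\|H\|\le1+O(q^{3/2}\gamma)=1+O(\gamma^{1/4}),$$
with constants depending only on $\alpha$ and $\eta$. As $(1-\eta)(1+2\eta)>1$, the relative gap is at least $\gamma$ for all small $\gamma$.

*The loss.* Let $x(b)=D^{-1/2}\sum_ib_ie_{i,L}$, so that $\sigma=1$. Then
$$\mathbb E\,\frac{\langle x,U_yz\rangle^2}{\|z\|^2}=\frac{\varepsilon^2\omega}{1+\varepsilon^2\omega}\,\phi_L^2\,\mathbb E\bar\nu^2\ge\frac{(1-2\eta)^2}{1+\eta}\,\phi_L^2\ge\phi_L^2-5\eta.$$
Thus $\mathbb E\,\ell_{\mathcal B}(x)\le\tanh^2(2q\beta')+5\eta$. As $\gamma\to0$, the number $2q\beta'$ tends to $(1-c')\sqrt{1+2\eta}\,a$. So (6.4) implies (6.1) for every sufficiently small fixed $\gamma$.

Letting $n\to\infty$ gives $e_{\rm known}\ge q\ge(1-c')a/(2\sqrt\gamma)$. Since $c'$ was arbitrary, the proof is complete. $\square$

## 7 Conclusions

A spectral gap makes a strongly nonlinear class of decoders learnable from arbitrary data, and it also determines the cost. Data with small error relative to the gap have efficiently learnable codes of length nearly linear in $k$. Under the noisy XOR hypothesis, a constant approximation ratio on all distributions costs $k^{\Theta(1/\sqrt\gamma)}$.

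Three questions remain. For an unknown pencil, the asymptotic exponent is determined only up to a factor of two. On noiseless data, we do not know whether the dependence on $1/\delta$ can be made logarithmic. Finally, we have not treated the decoders of [HM16] that use eigenvectors of higher-order tensors.

## A Proof of Theorem 4.3

Let $F(y,i)\in\{\pm1\}$ be a pseudorandom function in $\mathrm{NC}^1$, with inputs $y\in\{\pm1\}^n$ and an $n$-bit index $i$. We use $D=n^C$ indices, for a constant $C$. By Barrington's theorem [Bar89], for each key and each $i$,
$$F(y,i)=w^\top A_{i,L}(y)\cdots A_{i,1}(y)\,u.$$
Here $u,w\in\mathbb R^5$, each $5\times5$ matrix depends on at most one bit of $y$, and $L$ is a polynomial in $n$ that does not depend on $C$.

Consider the following linear equations in scalars $v_0,v^{\rm in}_a,v^{\rm out}_i$ and hidden vectors $v_{i,s}\in\mathbb R^5$:
$$v_a^{\rm in}=\frac{y_av_0}{\sqrt n},\qquad v_{i,0}=\varepsilon v_0u,\qquad v_{i,s}=A_{i,s}(y)v_{i,s-1},\qquad v_i^{\rm out}=\frac{w^\top v_{i,L}}{\varepsilon\sqrt D}.$$
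Let $H(y)$ be the matrix of the sum of their squared residuals. Each residual depends on at most one bit, so $H(y)$ is affine in $y$ on the cube. Its kernel is one-dimensional. For large $\Lambda$, this kernel is spanned by the top singular vector of $\Lambda I-H(y)$.

As $\varepsilon\to0$, that singular vector converges, uniformly in $y$, to
$$x(y)=\frac1{\sqrt3}\Big(1,\ \frac y{\sqrt n},\ \frac{(F(y,i))_{i\le D}}{\sqrt D},\ 0\Big),$$
where we fix signs by $v_0>0$. The code $(1,y)$ is linear in $x(y)^{\otimes2}$, because $1=3x_0^2$ and $y_a=3\sqrt n\,x_0x_a^{\rm in}$. So for uniform $y$, the infimum of the loss over $\mathcal H^{\rm sa}_{n+1,2}$ is zero. Since $d=\Theta(DL)$, a large $C$ ensures $n+1\le d^c$ and $d^{1-c}=o(D)$.

Given oracle access to $F$, train the supposed learner and test it on a fresh $x(y)$. Accept if the error is at most $0.3$. If $F$ is pseudorandom, Markov's inequality shows that we accept with probability at least $0.9/6$. If $F$ is truly random, then with probability $1-o(1)$ the test point $y$ is new, so its outputs are uniform and independent of the decoder. By Lemma 6.1 with $\sigma=1/3$, we then accept with probability $o(1)$. This contradicts pseudorandomness. $\square$

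## B Toolbox

**Lemma B.1** (matrix Khintchine inequality [Tro15, Theorem 4.1.1]). *Let $B_a$ be symmetric $d\times d$ matrices with $\|\sum_aB_a^2\|\le K$. Let $\xi$ have independent standard Gaussian entries, or independent uniform signs. Then*
$$\mathbb E\|B(\xi)\|\le\sqrt{2K\ln(2d)},\qquad\Pr\big[\|B(\xi)\|\ge s\big]\le2d\,e^{-s^2/(2K)}.$$

The next construction is the classical one showing that Chebyshev bounds for Krylov methods are attained [Gre79]. We prove the form that we need.

**Lemma B.2.** *For every $L\ge1$ and $\gamma\in(0,1)$, there are a symmetric tridiagonal $L\times L$ matrix $J$ and a unit vector $\phi$ with*
$$\gamma I\preceq J\preceq I,\qquad J\phi\in\operatorname{span}(e_1),\qquad\phi_L=\operatorname{sech}\big(2(L-1)\beta\big),\qquad\phi^\top J\phi\le2L\gamma.$$

*Proof.* For $L=1$ take $J=\gamma$ and $\phi=1$. Otherwise let $P=P_{L-1}$, and let $\gamma=u_0<\dots<u_{L-1}=1$ be the points where $P(u_i)=(-1)^i$. Let $\mathcal L_i$ be their Lagrange polynomials. The number $\mathcal L_i(0)=\prod_{j\ne i}u_j/(u_j-u_i)$ has sign $(-1)^i$, so $\sum_i|\mathcal L_i(0)|=P(0)$.

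Put $\Lambda=\operatorname{diag}(u_i)$, $\psi_i=\sqrt{|\mathcal L_i(0)|/P(0)}$ and $w=P(\Lambda)\psi$. Both $\psi$ and $w$ are unit vectors. For every polynomial $f$ of degree at most $L-1$,
$$\langle w,f(\Lambda)\psi\rangle=\frac1{P(0)}\sum_i\mathcal L_i(0)f(u_i)=\frac{f(0)}{P(0)}.\tag{B.1}$$

The vectors $\Lambda\psi,\dots,\Lambda^L\psi$ are independent, by the Vandermonde determinant. Orthonormalize them in this order, and let $J$ and $\phi$ represent $\Lambda$ and $\psi$ in the resulting basis. The matrix $\Lambda$ maps the span of the first $j$ basis vectors into the span of the first $j+1$, so the symmetric matrix $J$ is tridiagonal. Also $J\phi\in\operatorname{span}(e_1)$.

By (B.1), $w$ is orthogonal to $\Lambda\psi,\dots,\Lambda^{L-1}\psi$. We may therefore take $w$ as the last basis vector, and then $\phi_L=\langle w,\psi\rangle=1/P(0)$, as claimed.

Finally, the numbers $u_i\psi_i^2$ are proportional to $1/\prod_{j\ne i}|u_i-u_j|$. For Chebyshev extreme points, these weights are proportional to $(\frac12,1,\dots,1,\frac12)$ [BeT04]. Hence
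$$\phi^\top J\phi=\sum_iu_i\psi_i^2\le2L\,u_0\psi_0^2\le2L\gamma.\qquad\square$$
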